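\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\md}{\mathrm{d}}

\title{Time-inconsistent mean-field stopping with dominated transitions:\\ A short existence proof for non-constant discount functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
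We consider a social planner who stops a discrete-time mean-field system under a nonincreasing discount function $\delta\ge0$ with $\delta(0)=1$. Yu and Yuan state that a stationary relaxed equilibrium exists for every such $\delta$, under Lipschitz conditions and a domination condition on the transitions. Their argument is by vanishing entropy regularization. We give a short direct proof that needs only a bounded measurable reward, transition laws dominated by a single measure, and $\delta\not\equiv1$. In particular, $\delta$ need not tend to zero. The proof places the continuation value between two semicontinuous functions of the policy, applies Kakutani's theorem once, and closes the gap between the two functions by L\'evy's martingale convergence theorem. The one discount function that we exclude is a true exception: for $\delta\equiv1$, we exhibit a model that satisfies all of Yu and Yuan's assumptions and has no relaxed equilibrium.
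\end{abstract}

\section{Introduction}

A manager who announces a large project, or an investor who exercises an option on an index, makes one decision for a whole population. When the population is large, its distribution can serve as the state variable, and the decision becomes a stopping problem for a Markov chain of probability measures. If the discount function is not exponential, a plan that is best today may be abandoned tomorrow. Following \citet{Strotz}, one then asks for a policy from which the decision maker never gains by deviating for one period. This paper concerns the existence of such a policy when stopping may be randomized.

\subsection{Literature Review}

\citet{HZ} construct pure equilibria for discount functions that decrease to zero and satisfy $\delta(i)\delta(j)\le\delta(i+j)$. They also show that pure equilibria can fail to exist without this inequality. Randomized, or relaxed, equilibria of time-inconsistent Markov decision processes (MDPs) are obtained by vanishing entropy regularization in \citet{BHWZ} for finite state spaces and in \citet{CW} for countable ones, under summability conditions on the discounting.

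The result that we revisit is Theorem 3.5 of \citet{YY}. It asserts the existence of a relaxed equilibrium for mean-field stopping, with Lipschitz data, dominated transitions and an arbitrary nonincreasing discount function. Its proof regularizes both the policy and the discount function, derives Wasserstein estimates for the regularized dynamics, applies Schauder's theorem, and then removes the regularization along a weak-$*$ convergent subsequence. This takes fourteen auxiliary statements.

Direct fixed point arguments are also known in related models. \citet{JN} obtain randomized stationary equilibria under quasi-hyperbolic discounting when the transitions have densities. \citet{CLN} treat Dynkin games on countable state spaces. \citet{WZ} apply the Kakutani--Fan--Glicksberg theorem to finite-horizon time-inconsistent mean field games in continuous time. They also report a discrete-time existence theory on uncountable state spaces that rests on weak-$*$ compactness of strategies (their reference [24]). We know that work only from its description, and it may overlap with our theorem for decaying discount functions. We claim no novelty for the general scheme of using Kakutani's theorem on a weakly compact set of policies.

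\subsection{Our Contributions}

We prove that a relaxed equilibrium exists whenever the reward is bounded and measurable, the transition laws are dominated by one measure, and $\delta\not\equiv1$ (Theorem \ref{main}). The proof consists of one lemma and four short steps. It involves no regularization, no Lipschitz or Wasserstein estimate, and no sequence of approximate equilibria.

As printed, Theorem 3.5 of \citet{YY} also allows $\delta\equiv1$. \emph{In that case it is false}, as Example \ref{counter} shows. Theorem \ref{main} covers every other discount function that they allow, under weaker assumptions on the model.

The obstacle to a direct proof is that the continuation value can be discontinuous in the policy when $\delta$ does not tend to zero. Our device is to evaluate the event of never stopping in two ways: by zero, and by the upper limit of the discounted positive rewards. On policies that stop only at positive rewards, the first choice gives a lower semicontinuous value and the second an upper semicontinuous one. This is enough for Kakutani's theorem, and the two values turn out to agree at the fixed point.

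Several ingredients have earlier sources. Lemma \ref{cont} is the product-measure argument of \citet{MW}. A version of it, proved by induction, appears in \citet{YY}, as does the modification on a null set in our Step 4. The upper limit as a payoff for never stopping is a classical convention; see \citet{Shiryaev}. The semicontinuity in Step 1 is in the spirit of \citet{BC}, and replacing a discontinuous payoff by an interval of payoffs recalls \citet{SZ}.

Section \ref{form} sets up the model and Section \ref{results} states the main results. Section \ref{reg} records a by-product on the regularized problem, which the main proof does not use. Section \ref{exm} gives the counterexample, and Section \ref{proofs} contains the proofs.

\section{Problem Formulation}\label{form}

\subsection{Notations}

Let $S$ be a compact metric space, and let $\cP(S)$ be the compact space of probability measures on $S$ with the Wasserstein metric $\mathcal W_1$. We put $\bar S:=\cP(S)\cup\{\triangle\}$, where $\triangle$ is an isolated point that stands for the stopped system. We write $\|\cdot\|$ for the supremum norm, $a^+:=\max(a,0)$, and $\E[G;A]:=\E[G\ind_A]$.

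\subsection{Mean-field Markov Decision Process with Stopping}

The model is that of \citet{YY}. Let $Z_1,Z_2,\dots$ be i.i.d.\ common noises in a Polish space $\mathcal Z$, and let $T_0:\cP(S)\times\mathcal Z\to\cP(S)$ be measurable. If the system is never stopped, the population distribution follows the Markov chain
\[
X_0=\mu,\qquad X_{k+1}=T_0(X_k,Z_{k+1}).
\]
We indicate the initial state by writing $\Pm^\mu$ and $\E^\mu$, and we denote the law of $X_1$ under $\Pm^\mu$ by $T^\mu$.

A policy is a sequence $\boldsymbol\phi=(\phi_k)_{k\ge0}$ of Borel maps $\bar S\to[0,1]$, which give the probabilities of stopping. It is stationary if all $\phi_k$ equal one map $\phi$. To implement it, take i.i.d.\ uniform variables $U_0,U_1,\dots$ on $[0,1)$, independent of the noise. The planner stops at the first $k$ with $U_k<\phi_k(X_k)$. The controlled state $\mu_k$ equals $X_k$ up to and including that time, and equals $\triangle$ afterwards. A system started at $\triangle$ stays there.

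The reward is a function $r:\bar S\to\mathbb R$, of either sign, with $r(\triangle)=0$. The discount function $\delta:\{0,1,\dots\}\to[0,1]$ is nonincreasing with $\delta(0)=1$. We put $\delta_\infty:=\lim_k\delta(k)$, so that $\delta\not\equiv1$ if and only if $\delta_\infty<1$. The value of a policy is
\[
J^{\boldsymbol\phi}(\mu):=\sum_{k=0}^\infty\delta(k)\,\E^\mu\big[r(\mu_k)\phi_k(\mu_k)\big].
\]

\subsection{Relaxed Equilibria}

For $\psi\in[0,1]$, let $\psi\oplus_1\phi$ be the policy that stops with probability $\psi$ at time $0$ and follows the stationary policy $\phi$ afterwards.

\begin{definition}
A stationary policy $\phi$ is a \emph{relaxed equilibrium} if $J^{\psi\oplus_1\phi}(\mu)\le J^\phi(\mu)$ for all $\mu\in\bar S$ and $\psi\in[0,1]$. It is an \emph{$\varepsilon$-equilibrium} if these inequalities hold with $\varepsilon$ added on the right.
\end{definition}

All values vanish at $\triangle$, so only $\mu\in\cP(S)$ matters. Define the first stopping time after time $0$ and the continuation value by
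\[
\tau_\phi:=\inf\{k\ge1:U_k<\phi(X_k)\},\qquad
f_\phi(\mu):=\E^\mu\big[\delta(\tau_\phi)r(X_{\tau_\phi});\,\tau_\phi<\infty\big].
\]
Since $U_k$ is independent of $X$ and of the earlier $U_j$, the $k$-th term of $J^{\boldsymbol\phi}$ is the expectation of $\delta(k)r(X_k)$ on the event that the planner stops at time $k$. Hence $J^{\psi\oplus_1\phi}(\mu)=\psi r(\mu)+(1-\psi)f_\phi(\mu)$, and $J^\phi(\mu)$ is the case $\psi=\phi(\mu)$. It follows that $\phi$ is a relaxed equilibrium if and only if, everywhere on $\cP(S)$,
\begin{equation}\label{char}
\phi=1\ \text{ on }\{r>f_\phi\},\qquad \phi=0\ \text{ on }\{r<f_\phi\}.
\end{equation}

\subsection{Standing Assumptions}

\begin{assumption}\label{A1}
The reward $r$ is bounded and Borel measurable.
\end{assumption}

\begin{assumption}\label{A2}
There is a probability measure $m$ on $\cP(S)$ such that $T^\mu\ll m$ for every $\mu\in\cP(S)$.
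\end{assumption}

Theorem 3.5 of \citet{YY} assumes Assumption \ref{A2} and three Lipschitz conditions: on $r$, on $T_0(\cdot,z)$, and on the map $\mu\mapsto\md T^\mu/\md m\in L^1(m)$. The first of these implies Assumption \ref{A1}, because $\bar S$ is compact.

\section{Main Results}\label{results}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and suppose that $\delta\not\equiv1$. Then a relaxed equilibrium exists.
\end{theorem}

The proof is given in Subsection \ref{mainproof}. For $\delta\equiv1$, exact equilibria can fail to exist (Example \ref{counter}), but approximate ones do exist.

\begin{corollary}
Let Assumptions \ref{A1} and \ref{A2} hold, and suppose that $\delta\equiv1$. Then an $\varepsilon$-equilibrium exists for every $\varepsilon>0$.
\end{corollary}

\begin{proof}
Choose $\eta\in(0,1)$ with $\eta\|r\|\le\varepsilon$. Let $\phi$ be a relaxed equilibrium for the discount function that equals $1-\eta$ at all $k\ge1$. Its continuation value in that problem is $(1-\eta)f_\phi$. In the undiscounted problem, the gain from a deviation $\psi$ is therefore
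\[
(\psi-\phi)(r-f_\phi)=(\psi-\phi)\big(r-(1-\eta)f_\phi\big)-\eta(\psi-\phi)f_\phi\le\eta\|r\|.\qedhere
\]
\end{proof}

\section{Connections to the Regularized Problem}\label{reg}

The other existence theorem of \citet{YY}, their Theorem 3.2, also has a short proof. Let $H(p):=-p\log p-(1-p)\log(1-p)$ and $\sigma(t):=1/(1+e^{-t})$. For $\lambda>0$, put $\delta_\lambda(k):=\delta(k)(1+\lambda)^{-k^2}$ and
\[
\tilde J^\phi_\lambda(\mu):=\sum_{k=0}^\infty\delta_\lambda(k+1)\,\E^\mu\big[r(\mu_k)\phi(\mu_k)+\lambda H(\phi(\mu_k))\big],\qquad
w^\lambda_\phi(\mu):=\int\tilde J^\phi_\lambda\,\md T^\mu,
\]
where $T^\triangle$ is the point mass at $\triangle$. Their regularized fixed point equation is
\begin{equation}\label{gibbs}
\phi=\sigma\big((r-w^\lambda_\phi)/\lambda\big)\quad\text{on }\bar S.
\end{equation}

\begin{proposition}\label{regprop}
\begin{enumerate}
\item[(i)] If $r$ is Lipschitz and $\mu\mapsto T^\mu$ is Lipschitz in total variation, then \eqref{gibbs} has a Lipschitz solution for every $\lambda>0$.
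\item[(ii)] Let Assumptions \ref{A1} and \ref{A2} hold, and suppose that $\delta_\infty=0$. If $\phi_n$ solves \eqref{gibbs} with parameter $\lambda_n\to0$, then every weak limit point of $(\phi_n)$ in $L^2(m)$ agrees $m$-a.e.\ with a relaxed equilibrium.
\end{enumerate}
\end{proposition}

The proof is given in Subsection \ref{regproof}. We make no claim about limits of solutions of \eqref{gibbs} when $\delta_\infty>0$.

\section{An Example without Equilibrium}\label{exm}

The following is a familiar problem in which no optimal stopping time exists. It has no relaxed equilibrium either.

\begin{example}\label{counter}
Let $S=\{1,2\}$, and identify $\cP(S)$ with $[0,1]$. Let the common noise be uniform on $[0,1]$, and take
\[
T_0(\mu,z)=z,\qquad r(\mu)=\mu,\qquad \delta\equiv1.
\]
The reward is Lipschitz, $T_0$ does not depend on $\mu$, and every $T^\mu$ is Lebesgue measure. So all the assumptions of \citet{YY} hold.

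The variables $X_1,X_2,\dots$ are i.i.d.\ uniform, so $f_\phi$ is a constant $c$ for each stationary $\phi$. We have $c=0$ if $\phi=0$ a.e., and $c=\int_0^1x\phi(x)\,\md x\big/\int_0^1\phi(x)\,\md x$ otherwise. In both cases $0\le c<1$. If $\phi$ were an equilibrium, \eqref{char} would give $\phi=\ind_{(c,1]}$ a.e. Then $c=(1+c)/2$, so $c=1$, a contradiction.
\end{example}

\begin{remark}
Take the same model with a general $\delta$. The constant policies $\phi\equiv1/n$ converge uniformly to $0$. Their continuation values tend to $\delta_\infty/2$, whereas the policy $0$ has continuation value $0$. Thus $\phi\mapsto f_\phi$ is discontinuous whenever $\delta_\infty>0$.

This escape of stopping mass to infinity is what the last lemma of \citet[Section 7.3]{YY} overlooks when it exchanges the limit $\lambda\to0$ with the sum over $k$. The exchange is valid if $\delta_\infty=0$. In general it does not follow from the bound on the total stopping probability that is invoked there.
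\end{remark}

\section{Proofs}\label{proofs}

Besides basic measure theory and weak compactness, the proof of Theorem \ref{main} uses two classical results.
\begin{itemize}
\item \emph{The Kakutani--Fan--Glicksberg theorem} \citep{Fan,Glicksberg}. A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.
\item \emph{L\'evy's theorem} \citep[Theorem 14.2]{Williams}. If $(\cG_k)$ is a filtration and $W$ is integrable and $\sigma(\bigcup_k\cG_k)$-measurable, then $\E[W\mid\cG_k]\to W$ a.s.
\end{itemize}

\subsection{Preliminary Results}

Let $K:=\{\phi\in L^2(m):0\le\phi\le1\}$, with the weak topology. It is a closed, bounded, convex subset of a separable Hilbert space, hence compact and metrizable. We represent its elements by Borel maps into $[0,1]$.

By Assumption \ref{A2}, Fubini's theorem and induction on $k$,
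\begin{equation}\label{ac}
\text{the law of }(X_1,\dots,X_k)\text{ under }\Pm^\mu\text{ is absolutely continuous with respect to }m^{\otimes k}
\end{equation}
for every $\mu\in\cP(S)$. Changing $\phi$ on an $m$-null set therefore leaves $\tau_\phi$ unchanged $\Pm^\mu$-a.s., and leaves $f_\phi(\mu)$ unchanged, for \emph{every} $\mu$.

\begin{lemma}\label{cont}
Let Assumption \ref{A2} hold. Fix $\mu\in\cP(S)$, $k\ge1$, and a bounded measurable function $G$ of the path $(X_j)_{j\ge1}$. Then $\E^\mu[G;\tau_\phi>k]$ and $\E^\mu[G;\tau_\phi=k]$ are continuous functions of $\phi\in K$.
\end{lemma}

\begin{proof}
By \eqref{ac}, the signed measure $A\mapsto\E^\mu[G;(X_1,\dots,X_k)\in A]$ has a density $h\in L^1(m^{\otimes k})$. Integrating out $U_1,\dots,U_k$ gives
\[
\E^\mu[G;\tau_\phi>k]=\int h(x_1,\dots,x_k)\prod_{j=1}^k\big(1-\phi(x_j)\big)\,\md m^{\otimes k}.
\]
If $h$ is the indicator of a rectangle $A_1\times\dots\times A_k$, the integral equals $\prod_j\int_{A_j}(1-\phi)\,\md m$, which is continuous in $\phi$. Linear combinations of such indicators are dense in $L^1(m^{\otimes k})$, and replacing $h$ by $h'$ changes the integral by at most $\|h-h'\|_{L^1}$, uniformly in $\phi$. This proves the first claim. The second follows by taking differences, since $\tau_\phi>0$ always.
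\end{proof}

\subsection{Existence of Relaxed Equilibria}\label{mainproof}

\begin{proof}[Proof of Theorem \ref{main}]
We look for an equilibrium in the nonempty compact convex set
\[
K_+:=\{\phi\in K:\phi=0\ \ m\text{-a.e.\ on }\{r\le0\}\}.
\]
Put
\[
Y_k:=\delta(k)r^+(X_k),\qquad L:=\limsup_{k\to\infty}r^+(X_k),\qquad Y_\infty:=\limsup_{k\to\infty}Y_k=\delta_\infty L.
\]
A policy $\phi\in K_+$ almost surely stops only where $r>0$, so $f_\phi(\mu)=\E^\mu[Y_{\tau_\phi};\tau_\phi<\infty]$. Define
\begin{equation}\label{g}
g_\phi(\mu):=\E^\mu[Y_{\tau_\phi}]=f_\phi(\mu)+\delta_\infty\E^\mu[L;\tau_\phi=\infty].
\end{equation}
Both functions are Borel in $\mu$, and $0\le f_\phi\le g_\phi$.

\medskip\noindent\textbf{Step 1: Semicontinuity.}
By bounded convergence,
\begin{align*}
f_\phi(\mu)&=\sup_{N\ge1}\ \sum_{k=1}^N\E^\mu[Y_k;\tau_\phi=k],\\
g_\phi(\mu)&=\inf_{N\ge1}\Big\{\sum_{k=1}^N\E^\mu[Y_k;\tau_\phi=k]+\E^\mu\Big[\sup_{k>N}Y_k;\,\tau_\phi>N\Big]\Big\}.
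\end{align*}
By Lemma \ref{cont}, for each $\mu$, the function $\phi\mapsto f_\phi(\mu)$ is thus lower semicontinuous on $K_+$, and $\phi\mapsto g_\phi(\mu)$ is upper semicontinuous.

\medskip\noindent\textbf{Step 2: A fixed point.}
For $\phi\in K_+$, let
\[
B(\phi):=\big\{\chi\in K_+:\ \chi=1\text{ a.e.\ on }\{r>g_\phi\},\quad \chi=0\text{ a.e.\ on }\{r<f_\phi\}\big\}.
\]
This set is convex, and it contains $\ind_{\{r>g_\phi\}}$ because $0\le f_\phi\le g_\phi$.

To see that the graph is closed, let $\phi_n\to\phi$ and $\chi_n\to\chi$ in $K_+$, with $\chi_n\in B(\phi_n)$. If $r(\mu)>g_\phi(\mu)$, then Step 1 gives $r(\mu)>g_{\phi_n}(\mu)$ for all large $n$. So $\chi_n\to1$ a.e.\ on $\{r>g_\phi\}$. Likewise, $\chi_n\to0$ a.e.\ on $\{r<f_\phi\}$. By bounded convergence, the weak limit $\chi$ takes these values a.e.\ on the two sets, so $\chi\in B(\phi)$.

The Kakutani--Fan--Glicksberg theorem now yields $\phi\in K_+$ with $\phi\in B(\phi)$. Fix this $\phi$, and write $\tau:=\tau_\phi$.

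\medskip\noindent\textbf{Step 3: At the fixed point, $g_\phi=f_\phi$.}
Fix $\mu$, let $\cG_k:=\sigma(X_j,U_j:j\le k)$, and put
\[
W:=\|r\|\,\ind_{\{\tau<\infty\}}+\delta_\infty L\,\ind_{\{\tau=\infty\}}\ \ge\ Y_\tau.
\]
On $\{\tau>k\}$, shifting the sequence $(X_j,U_j)$ by $k$ steps does not change $W$. So the Markov property gives $g_\phi(X_k)\le\E^{X_k}[W]=\E^\mu[W\mid\cG_k]$ a.s.\ on $\{\tau>k\}$.

On $\{\tau=\infty\}$ we have $\phi(X_k)\le U_k<1$ for all $k\ge1$. The set $\{\phi<1,\ r>g_\phi\}$ is $m$-null, so by \eqref{ac} the chain a.s.\ avoids it at all times $k\ge1$. Since $g_\phi\ge0$, we obtain, a.s.\ on $\{\tau=\infty\}$,
\[
r^+(X_k)\le g_\phi(X_k)\le\E^\mu[W\mid\cG_k]\qquad\text{for all }k\ge1.
\]
Letting $k\to\infty$, L\'evy's theorem gives $L\le W=\delta_\infty L$ a.s.\ on this event. Because $\delta_\infty<1$, it follows that $L=0$ there. By \eqref{g}, $g_\phi(\mu)=f_\phi(\mu)$.

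\medskip\noindent\textbf{Step 4: Conclusion.}
By Steps 2 and 3, $\phi$ satisfies \eqref{char} $m$-a.e. Let $\phi^*$ equal $1$ on $\{r>f_\phi\}$, $0$ on $\{r<f_\phi\}$, and $\phi$ elsewhere, and set $\phi^*(\triangle):=0$. Then $\phi^*=\phi$ $m$-a.e., so $f_{\phi^*}=f_\phi$ everywhere. Hence $\phi^*$ satisfies \eqref{char} everywhere, and it is a relaxed equilibrium.
\end{proof}

\begin{remark}
If $\delta_\infty=0$, then $g_\phi=f_\phi$ by definition and Step 3 is not needed. The topology of $\cP(S)$ was used only to make $L^2(m)$ separable. The theorem therefore holds, under the same assumptions, for a Markov chain on any countably generated measurable space.
\end{remark}

\subsection{The Regularized Problem}\label{regproof}

\begin{proof}[Proof of Proposition \ref{regprop}]
(i) For every $\phi$ we have $\|\tilde J^\phi_\lambda\|\le R:=(\|r\|+\lambda)\sum_{k\ge1}\delta_\lambda(k)<\infty$. So $w^\lambda_\phi$ belongs to
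\[
C:=\big\{w:\bar S\to[-R,R]\ :\ |w(\mu)-w(\mu')|\le2R\,d_{\rm TV}(T^\mu,T^{\mu'})\text{ for all }\mu,\mu'\big\}.
\]
This is a convex set of uniformly Lipschitz functions, and it is compact in the supremum norm by the Arzel\`a--Ascoli theorem.

Consider the map of $C$ to itself given by $w\mapsto\phi:=\sigma((r-w)/\lambda)\mapsto w^\lambda_\phi$. The first arrow is Lipschitz in the supremum norm. For the second, run two policies $\phi,\phi'$ with the same $X$ and $U$. Their states at time $k$ differ with probability at most $k\|\phi-\phi'\|$. Since $H$ is uniformly continuous and the series defining $\tilde J^\phi_\lambda$ converges uniformly, the second arrow is continuous too. By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. If $w$ is this fixed point, then $\sigma((r-w)/\lambda)$ is a Lipschitz solution of \eqref{gibbs}.

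(ii) Pass to a subsequence with $\phi_n\to\phi$ in $K$, and write $w_n:=w^{\lambda_n}_{\phi_n}$. On $\cP(S)$,
\[
|w_n-f_{\phi_n}|\le\|r\|\sup_k\big(\delta(k)-\delta_{\lambda_n}(k)\big)+\lambda_n\int_0^\infty(1+\lambda_n)^{-t^2}\,\md t.
\]
The first term tends to zero because $\delta_\infty=0$, and the second is $O(\sqrt{\lambda_n})$.

The terms of the series $f_\phi(\mu)=\sum_{k\ge1}\E^\mu[\delta(k)r(X_k);\tau_\phi=k]$ are continuous on $K$ by Lemma \ref{cont}. Its tail beyond $N$ is at most $\|r\|\delta(N)$ in absolute value, uniformly in $\phi$. Hence $f_{\phi_n}\to f_\phi$ pointwise, and so $w_n\to f_\phi$ pointwise. By \eqref{gibbs}, $\phi_n\to1$ on $\{r>f_\phi\}$ and $\phi_n\to0$ on $\{r<f_\phi\}$. Thus $\phi$ satisfies \eqref{char} $m$-a.e., and the modification in Step 4 completes the proof.
\end{proof}

\end{document}
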